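\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Random Reshuffling Attains the Variance-Reduced Rate near Interpolating Solutions, and No Data Order Is Faster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For models that interpolate their data, Fan, Thrampoulidis and Schmidt proved an upper bound for random reshuffling (RR) that improves on the known upper bound for stochastic gradient descent (SGD) once the strong growth constant $\rho$ exceeds the number of samples $n$. We determine the linear rates that these methods actually have. Consider a Polyak-\L ojasiewicz objective with condition number $\kappa$ whose components have Lipschitz Hessians and need not be convex. Near the solution set, with the best constant step size, the worst-case number of gradient evaluations per halving of the error is $\Theta(\kappa\sqrt{\rho})$ for SGD, $\Theta(\kappa\sqrt{\min\{\rho,n\}})$ for RR, and $\Theta(\kappa n\min\{\rho^{1/4},n\})$ for a fixed cyclic order. On quadratics the upper bounds are global and dimension-free. Thus RR matches SGD when $\rho\le n$ and is faster by a factor $\sqrt{\rho/n}$ when $\rho>n$, where it attains the $\kappa\sqrt n$ rate of variance-reduced methods without storing a gradient. No rule for choosing the samples, even an adaptive one, has a better worst-case rate at a constant step size. The main tool is an energy inequality for sampling without replacement that does not use convexity.
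\end{abstract}

\section{Introduction}
This paper concerns the minimization of an average of $n$ losses,
\begin{align}
\min_{x\in\R^d}\Bigl\{f(x)=\frac1n\sum_{i=1}^n f(x;i)\Bigr\},\label{eq:p}
\end{align}
by methods that evaluate one gradient per step. In epoch $t=1,\dots,T$, such a method performs the updates
\begin{align}
x^t_{j+1}=x^t_j-\eta\nabla f(x^t_j;\pi^t_{j+1}),\qquad j=0,\dots,n-1,\label{eq:update}
\end{align}
with $x_0^1=x_0$ and $x_0^{t+1}=x_n^t$. Stochastic gradient descent (SGD) draws all indices independently and uniformly. Random reshuffling (RR) takes $\pi^t$ to be a fresh uniform permutation in each epoch. The incremental gradient method (IG) repeats one fixed permutation.

In over-parameterized problems, all individual gradients vanish at a solution. If $f$ also satisfies the Polyak-\L ojasiewicz (PL) condition, the three methods converge linearly with a constant step size, and the question is which has the best rate. Let $\kappa$ be the condition number and $\rho$ the constant in the strong growth condition. Ignoring logarithms, SGD needs at most $\kappa\rho$ gradient evaluations~\cite{vaswani}. Fan et al.~\cite{fan} proved the bounds $\kappa(n+\sqrt{n\rho})$ for RR and $\kappa n\sqrt\rho$ for IG. They concluded that RR can outperform SGD when $\rho>n$, and that IG can do so when $\rho>n^2$.

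These conclusions compare upper bounds, so they do not show that SGD is ever slower. The bound for RR is also never smaller than the cost $n\kappa$ of full gradient descent. For $\rho\ll n$ it is far larger than the bound for SGD.

In this work we find the rates of all three methods near the solution set, with matching lower bounds. Each improves on the corresponding bound above by a polynomial factor. RR tolerates a step size of order $1/\sqrt n$ however large $\rho$ and $\kappa$ are. At that step size, each of its steps has the same mean-square guarantee as a step of \emph{full} gradient descent. The threshold $\rho\approx n$ for RR turns out to be exact, while the threshold for IG is $\rho\approx n^4$. Finally, no other way of ordering the data improves on RR in the worst case.

\section{Related Work}
\paragraph{SGD under the PL condition:} linear convergence of SGD under interpolation and the PL condition~\cite{polyak,karimi} is due to Bassily et al.~\cite{bassily} and Vaswani et al.~\cite{vaswani}. C.~Liu et al.~\cite{aiming} showed that, for non-negative losses that vanish at the solutions, the local rate of SGD is much better than these global bounds. Rebjock and Boumal~\cite{rebjock} describe the geometry of twice differentiable PL functions near their minimizers. We reprove the small part of that description that we need. Variance-reduced methods need $O((n+\kappa\sqrt n)\log(1/\epsilon))$ gradients on strongly convex or PL sums of non-convex functions~\cite{katyushax,page}. They do not need interpolation, but they compute and store full gradients.

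\paragraph{RR with convex components:} Nagaraj et al.~\cite{nagaraj} controlled the bias of RR by exchanging one sample and using the fact that gradient steps on convex losses are non-expansive. Z.~Liu~\cite{zliu} recently proved that, for smooth convex components, the guarantees of RR dominate those of SGD at step sizes that do not shrink with $n$. Chen and Zhang~\cite{chenzhang} treat the last iterate in this setting. In our setting a single step can be expansive.

\paragraph{RR with non-convex components:} the analyses in~\cite{haochen,ahn,mishchenko,nguyen,fan} view an epoch as one perturbed step of gradient descent. They therefore require a step size of order $1/n$ or less, and cannot give a complexity below $n\kappa$. HaoChen and Sra~\cite{haochen} assume Lipschitz Hessians, as we do. Li~\cite{li} gives sharp sublinear rates for strongly convex sums without interpolation.

\paragraph{Matrix inequalities:} on quadratics, an epoch multiplies the error by a random matrix $M$. The arithmetic-geometric mean conjecture of Recht and R\'e~\cite{recht} for such products is false in general~\cite{lai,desa}. Yun et al.~\cite{yun} asked whether it holds for small step sizes. Peng~\cite{peng} proved the inequality for $\|\E M\|$ at step sizes of order $1/n^2$, and X.~Liu~\cite{xliu} reached the optimal order $1/\sqrt n$. The latter is the closest work to our upper bound, and we borrow two ideas from it: rescaling by the rate of gradient descent, and absorbing higher-order terms into a negative second-order term. A bound on $\|\E M\|$ does not imply convergence, however. For example, the mean iterate of SGD converges on the problem of Theorem~\ref{thm:lower} at step sizes where SGD itself does not. We bound $\E[M^\top M]$, by a different method that also applies at step sizes far above $1/\sqrt n$. Our lower bound arranges the components in a regular simplex, as in De Sa's counterexample~\cite{desa}.

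\section{Assumptions}
Let $X^*$ be the set of minimizers of $f$, which we assume is non-empty. We write $f^*$ for the minimum value and $\dist(x)$ for the distance from $x$ to $X^*$.

\begin{assumption}[Smoothness]\label{as:smooth}
The objective $f$ is $L$-smooth. Each $f(\cdot;i)$ is twice differentiable, and for all $x,x'$,
\begin{align*}
\|\nabla^2f(x;i)\|\le\Lm,\qquad\|\nabla^2f(x;i)-\nabla^2f(x';i)\|\le H\|x-x'\|.
\end{align*}
\end{assumption}
Quadratic problems are the case $H=0$. The constant $H$ affects only the size of the region where our rates hold.

\begin{assumption}[$\mu$-PL]\label{as:pl}
For some $0<\mu\le\Lm$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}
We set $\kappa=\Lm/\mu$. The PL condition implies quadratic growth~\cite{karimi}, so
\begin{align}
\tfrac\mu2\dist(x)^2\le f(x)-f^*\le\tfrac L2\dist(x)^2.\label{eq:qg}
\end{align}
Rates for the distance therefore carry over to function values. The last assumption collects the four models of over-parameterization compared in~\cite{fan}. Each enters our results through a single number $\nu\ge1$.

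\begin{assumption}[Over-parameterization]\label{as:over}
One of the following holds.
\begin{itemize}
\item \emph{Interp:} $\nabla f(x)=0$ implies $\nabla f(x;i)=0$ for all $i$. Set $\nu=\kappa$.
\item \emph{Weak growth (WGC):} $\frac1n\sum_i\|\nabla f(x;i)\|^2\le2\alpha L(f(x)-f^*)$ for all $x$. Set $\nu=\max\{1,\alpha L/\Lm\}$.
\item \emph{Strong growth (SGC):} $\frac1n\sum_i\|\nabla f(x;i)\|^2\le\rho\|\nabla f(x)\|^2$ for all $x$. Set $\nu=\sqrt\rho$.
\item \emph{Interp+Invex:} every point of $X^*$ minimizes every $f(\cdot;i)$. Set $\nu=1$.
\end{itemize}
\end{assumption}
Under Assumption~\ref{as:pl}, each case implies Interp. In turn, Interp implies the SGC with $\rho=\kappa^2$, because $\|\nabla f(x;i)\|\le\Lm\dist(x)\le\kappa\|\nabla f(x)\|$. The relevant range is therefore $1\le\nu\le\kappa$.

\section{Contributions}
\begin{table}[t]
\centering
\caption{Coefficient of $\log(1/\epsilon)$ in the number of gradient evaluations, written for $L=\Lm$, $1\le\alpha\le\kappa$ and $\rho\le\kappa^2$. The earlier bounds are those listed in~\cite{fan}. They are global and do not need Lipschitz Hessians. Our bounds are global on quadratics and local otherwise. In the first three columns they are tight once $n$ and $\nu$ exceed absolute constants. We write $\wedge$ for minimum and $\vee$ for maximum.}
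\label{tab}
\begin{tabular}{lcccc}
\toprule
& Interp & WGC & SGC & Interp+Invex\\
\midrule
SGD, earlier & $\kappa^2$ & $\alpha\kappa^2$ & $\kappa\rho$ & $\kappa^2$\\
SGD, here & $\kappa^2$ & $\kappa\alpha$ & $\kappa\sqrt\rho$ & $\kappa$ (cf.~\cite{aiming})\\
\midrule
RR, earlier & $\kappa^2n$ & $\kappa(n\vee\sqrt{n\alpha\kappa})$ & $\kappa(n\vee\sqrt{n\rho})$ & $\kappa(n\vee\sqrt{n\kappa})$\\
RR, here & $\kappa(\kappa\wedge\sqrt n)$ & $\kappa(\alpha\wedge\sqrt n)$ & $\kappa\sqrt{\rho\wedge n}$ & $\kappa$\\
\midrule
IG, earlier & $\kappa^2n$ & $\kappa n\sqrt{\alpha\kappa}$ & $\kappa n\sqrt\rho$ & $\kappa^{3/2}n$\\
IG, here & $\kappa n(\sqrt\kappa\wedge n)$ & $\kappa n(\sqrt\alpha\wedge n)$ & $\kappa n(\rho^{1/4}\wedge n)$ & $\kappa n$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} sets our rates beside the earlier ones. We describe the consequences under the SGC.

\paragraph{RR for $\rho\le n$:} RR has the complexity $\kappa\sqrt\rho$ of SGD, at a step size that does not depend on $n$. This removes the term $n\kappa$ from the earlier bounds without assuming convexity.

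\paragraph{RR for $\rho>n$:} the complexity of RR stops growing with $\rho$ and stays at $\kappa\sqrt n$, while SGD provably needs $\kappa\sqrt\rho$. Under Interp alone with $n$ fixed, the gap is $\kappa$ against $\kappa^2$, already on strongly convex quadratics.

\paragraph{Optimality among all orders:} on one explicit quadratic, every sequence of indices and every constant step size needs $\Omega(\kappa\sqrt{\rho\wedge n}\,\log(1/\epsilon))$ steps. This includes greedy rules and rules based on balancing gradients, such as GraB~\cite{grab}.

\paragraph{IG:} a worst-case fixed order has complexity $\kappa n(\rho^{1/4}\wedge n)$. It is slower than RR by at least a factor $n^{3/4}$, and it overtakes SGD when $\rho\gtrsim n^4$.

\paragraph{Scope:} the gap between RR and SGD requires some individual Hessians to be indefinite at the solutions. Interp, the WGC and the SGC all allow this, but Interp+Invex does not, and there the two methods tie. The restriction to a neighbourhood of $X^*$ cannot be dropped for non-quadratic problems (Appendix~\ref{app:local}).

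\section{Convergence Results}
The step-size thresholds of the three methods are
\begin{gather*}
\eta_{\rm SGD}=\frac1{\nu\Lm},\qquad
\eta_{\rm RR}=\frac1{\Lm\min\{9\nu,\,121\sqrt n\}},\\
\eta_{\rm IG}=\frac1{8n\Lm\min\{\sqrt\nu,\,n\}}.
\end{gather*}
We call $\eta>0$ \emph{admissible} for a method if it is at most that method's threshold. The theorems below are proved in Appendix~\ref{app:main}.

\begin{theorem}[Quadratics]\label{thm:quad}
Let Assumptions~\ref{as:smooth}--\ref{as:over} hold with $H=0$. For every $x_0$, each of SGD, RR and IG with an admissible step size satisfies
\begin{align}
\E[\dist(x_n^T)^2]\le e^{-n\mu\eta T}\dist(x_0)^2.
\end{align}
If $\eta\le1/(121\Lm\sqrt n)$, then RR satisfies the stronger bound
\begin{align}
\E[\dist(x_n^T)^2]\le(1-\mu\eta)^{2nT}\dist(x_0)^2.\label{eq:gd}
\end{align}
\end{theorem}

\begin{remark}
The error falls by a factor $\epsilon$ within $n+(\mu\eta)^{-1}\log(1/\epsilon)$ gradient evaluations, which gives Table~\ref{tab}. The right side of~\eqref{eq:gd} is the worst-case error after $nT$ steps of full gradient descent with the same step size.
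\end{remark}

\begin{theorem}[$\mu$-PL]\label{thm:pl}
Let Assumptions~\ref{as:smooth}--\ref{as:over} hold, and run SGD, RR or IG with an admissible step size. Let $0<\delta<1$ and $0<\gamma\le n\mu\eta$, and suppose that
\begin{align}
H\dist(x_0)\le\frac{\delta^2\,(e^{-\gamma/4}-e^{-\gamma/2})}{182\,\eta\,n^{11/2}d^{3/2}(1+5/\gamma)^3}.\label{eq:radius}
\end{align}
Then, with probability at least $1-\delta$,
\begin{align}
\dist(x_n^T)^2\le\frac2\delta\,e^{-\gamma T/2}\dist(x_0)^2\qquad\text{for all }T\ge1.
\end{align}
\end{theorem}

\begin{remark}
The choice $\gamma=n\mu\eta$ gives the rates in Table~\ref{tab}. The choice $\gamma=\min\{1,n\mu\eta\}$ makes the radius inverse polynomial in all parameters, and adds $n$ to the entries of the table. We have not optimized the radius.

From an arbitrary starting point, RR reaches this region with a smaller step size. Fan et al.~\cite[Theorem~1]{fan} show under the SGC that $\eta_0=1/(\Lm\max\{2n,\sqrt{8n\rho}\})$ gives $\E[f(x_n^T)-f^*]\le(1-n\mu\eta_0/4)^T(f(x_0)-f^*)$. (They also assume that each loss is bounded below, but their proof does not use this.) By~\eqref{eq:qg} and Markov's inequality, one switch from $\eta_0$ to $\eta_{\rm RR}$ gives accuracy $\epsilon$ with probability $1-2\delta$ after
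\begin{align*}
N_0+O\bigl(\kappa\min\{\nu,\sqrt n\}\log(1/\epsilon)\bigr)
\end{align*}
gradient evaluations, where $N_0$ does not depend on $\epsilon$.
\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge30$ and $840\le\nu\le\kappa$. There are two quadratic problems with $L=\Lm=1$ and $X^*=\{0\}$ that are $(1/\kappa)$-strongly convex and satisfy the SGC with $\rho=\nu^2$ and the WGC with $\alpha=\nu$. Each has a starting point with $\|x_0\|\le2$ such that the following hold for all $\eta>0$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] On the first problem, every sequence of indices in~\eqref{eq:update} needs at least $c\,\kappa\min\{\nu,\sqrt n\}\log(1/\epsilon)$ steps to reach $\|x\|^2\le\epsilon$.
\item[(b)] On the first problem, with probability at least $1-\epsilon$, SGD needs at least $c\,\kappa\nu\log(1/\epsilon)$ steps to reach $\|x\|^2\le\epsilon$.
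\item[(c)] On the second problem, IG with the order $1,\dots,n$ has $\|x_n^T\|^2\le\epsilon$ only if $nT\ge c\,\kappa n\min\{\sqrt\nu,n\}\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:quad} and part (b) separate RR from SGD by a factor of order $\sqrt{\rho/n}$ on the same problem, with both step sizes tuned. The slowness of SGD occurs with high probability, so it is not an effect of rare events on an expectation. The first problem has dimension $2^n+2$ and the second has dimension $6$.
\end{remark}

\subsection{Proof Sketch}
Near a minimizer, an epoch multiplies the error by $M=(I-X_{\pi_n})\cdots(I-X_{\pi_1})$, where $X_i$ is $\eta$ times the $i$th Hessian. Put $G=\sum_iX_i$ and $\Sigma=\sum_iX_i^2$. For SGD, $G$ shrinks the squared error and $\Sigma$ inflates it, so we need $\Sigma\preceq G$. For a permutation the effect of $\Sigma$ changes sign. If $G=0$, then to second order
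\begin{align*}
\text{SGD: }\ \E\|Mx\|^2\approx\|x\|^2+\ip x{\Sigma x},\qquad
\text{RR: }\ \E\|Mx\|^2\approx\|x\|^2-\ip x{\Sigma x}.
\end{align*}
The negative term corresponds to the implicit regularizer of Smith et al.~\cite{smith}. At our step sizes $\sum_i\|X_i\|$ can be of order $\sqrt n$ or more, so this expansion cannot be used directly.

We give each sample an independent uniform visiting time in $(0,1)$. The bias of the next gradient is then governed by how much the iterate changes when one sample is deleted. Without convexity, that change is governed by the effect of deleting two samples, and so on. We combine all these differences in one norm, giving weight $w^k$ to those of order $k$. The weight $w$ decreases during the epoch, and this decrease pays for the coupling between orders. The result is the energy inequality of Lemma~\ref{lem:energy}.

Applied to the iterates, the inequality shows that RR obeys the bound of SGD with $9\Sigma$ in place of $\Sigma$. This handles $\nu\lesssim\sqrt n$. Applied to the remainder of an expansion around gradient flow, it shows that the negative term dominates whenever $\|\Sigma\|$ is a small constant, however large $G$ is. This handles $\nu\gtrsim\sqrt n$.

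For the lower bounds, we build the Hessians from anticommuting matrices. A step can then undo only a fraction of about $1/n$ of each earlier step. At step sizes above $1/\sqrt n$ this is too little to stop the error from growing, whatever the order.

\section{Conclusion}
Near the solutions of an over-parameterized PL problem, RR has the optimal worst-case rate among all data orders with a constant step size. It matches SGD for $\rho\le n$ and matches unaccelerated variance reduction for $\rho\ge n$. We do not know whether the lower bound for all orders holds in polynomial dimension or for varying step sizes, or how large the neighbourhood in Theorem~\ref{thm:pl} can be.

\appendix
\section{The SGC and WGC at a Minimizer}
For $\bar x\in X^*$, write $A_i=\nabla^2f(\bar x;i)$, $A=\frac1n\sum_iA_i$ and $Q=\frac1n\sum_iA_i^2$.

\begin{lemma}\label{lem:hess}
Under Assumptions~\ref{as:smooth}--\ref{as:over}, the following hold at every $\bar x\in X^*$.
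\begin{enumerate}
\item[(i)] $A\succeq0$, and its non-zero eigenvalues are at least $\mu$.
\item[(ii)] $Q\preceq\nu\Lm A$. Hence each $A_i$ vanishes on $\ker A$ and preserves $\range A$.
\item[(iii)] If $\bar x$ is a nearest point of $X^*$ to $x$, then $x-\bar x\in\range A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii), we evaluate the assumptions at $\bar x+sv$, divide by $s^2$ and let $s\to0$. Minimality gives $A\succeq0$ and the PL condition gives $A^2\succeq\mu A$, which proves (i).

The WGC gives $Q\preceq\alpha LA$. The SGC gives $Q\preceq\rho A^2$. Since the square root is operator monotone and $\|Q\|\le\Lm^2$, this implies
\begin{align*}
Q\preceq\Lm Q^{1/2}\preceq\Lm\sqrt\rho\,A.
\end{align*}
Interp is the case $\rho=\kappa^2$. Under Interp+Invex we have $A_i\succeq0$, so $A_i^2\preceq\Lm A_i$. This proves (ii).

For (iii), let $x\ne\bar x$ and $v\in\ker A$. Then $f(\bar x+sv)-f^*=o(s^2)$, so $\dist(\bar x+sv)=o(s)$ by~\eqref{eq:qg}. Hence $\|x-\bar x\|=\dist(x)\le\|x-\bar x-sv\|+o(s)$ for both signs of $s$. This forces $\ip{x-\bar x}v=0$.\qed
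\end{proof}

\section{Useful Lemmas}
Throughout this section, $X_1,\dots,X_n$ are real symmetric matrices, and
\begin{align*}
G=\sum_iX_i,\qquad\Sigma=\sum_iX_i^2,\qquad M_\pi=(I-X_{\pi_n})\cdots(I-X_{\pi_1}).
\end{align*}

\subsection{An Energy Inequality for Sampling without Replacement}
A \emph{configuration} is a vector $u\in((0,1)\cup\{\infty\})^n$ whose finite entries are distinct. Sample $i$ is visited at time $u_i$, and is skipped if $u_i=\infty$. Expectations are taken over independent uniform $u_i\in(0,1)$, so the visiting order is a uniform permutation.

A \emph{process} is a bounded measurable family of vectors $v_s(u)$, $s\in[0,1]$, with two properties. First, $s\mapsto v_s(u)$ is right-continuous with left limits and jumps only at the times $u_i$. Second, $v_s(u)$ does not change when an entry $u_i>s$ is replaced by $\infty$.

Let $R_iv$ be $v$ evaluated with $u_i$ replaced by $\infty$. The operators $R_i$ commute. For $J\subseteq\{1,\dots,n\}$, put $v^J=\prod_{i\in J}(1-R_i)\,v$. With the weight $w=w(s)=3-2s\in[1,3]$, define
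\begin{align*}
\ip vg_s=\sum_Jw^{|J|}\,\E\ip{v^J_s}{g^J_s},\qquad
\mathcal D_s(v)=\sum_i\sum_{J\not\ni i}w^{|J|}\,\E\|v_s^{J\cup\{i\}}\|^2,
\end{align*}
and $\|v\|_s^2=\ip vv_s$. Then $\E\|v_s\|^2\le\|v\|_s^2$, and $\sqrt{\mathcal D_s}$ is a seminorm. Inequalities between deterministic symmetric matrices remain valid in the form $\ip\cdot\cdot_s$. Iterated differences are familiar from Efron--Stein expansions, and a shrinking weight is a standard device in Cauchy--Kovalevskaya theorems.

We say that a process $v$ is \emph{driven by} a process $g$ if $v_0$ does not depend on $u$ and, in every configuration,
\begin{align}
\dot v_s=G(g_s-v_s)\ \text{ between visits},\qquad v_{u_i}=v_{u_i-}-X_i\,g_{u_i-}.\label{eq:driven}
\end{align}

\begin{lemma}\label{lem:energy}
If $v$ is driven by $g$, then $\|v\|_s^2$ is absolutely continuous, and for almost every $s$,
\begin{align*}
\frac d{ds}\|v\|_s^2+2\ip v{Gv}_s+\mathcal D_s(v)\le8\ip g{\Sigma g}_s+2\sqrt{\ip v{\Sigma v}_s\,\mathcal D_s(g)}.
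\end{align*}
\end{lemma}
\begin{proof}
Between visits, $\dot v^J=G(g^J-v^J)$. Fix $i$ and $J\not\ni i$, and abbreviate
\begin{align*}
a=v^J_s,\qquad a'=v_s^{J\cup\{i\}},\qquad b=g_s^J,\qquad b'=g_s^{J\cup\{i\}}.
\end{align*}
Then $R_iv_s^J=a-a'$ and $R_ig_s^J=b-b'$.

Before time $u_i$, a process agrees with its image under $R_i$, and that image is continuous at $u_i$. So at time $u_i$, the process $v^J$ jumps from $R_iv^J$ to $R_iv^J-X_iR_ig^J$. At the same time, $v^{J\cup\{i\}}$ jumps from $0$ to $-X_iR_ig^J$. The paths $R_iv^J$ and $R_ig^J$ do not depend on $u_i$, and $u_i$ has density one. These two jumps therefore contribute to $\|v\|_s^2$ at the rate
\begin{align*}
w^{|J|}\,\E\bigl[-2\ip{a-a'}{X_i(b-b')}+(1+w)\|X_i(b-b')\|^2\bigr].
\end{align*}
The motion between visits contributes $-2\ip v{Gv}_s+2\ip v{Gg}_s$, where
\begin{align*}
2\ip v{Gg}_s=\sum_i\sum_{J\not\ni i}w^{|J|}\,\E\bigl[2\ip a{X_ib}+2w\ip{a'}{X_ib'}\bigr].
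\end{align*}
The change in the weight contributes $\dot w\,\mathcal D_s(v)=-2\mathcal D_s(v)$. When we add these contributions, the terms $\ip a{X_ib}$ cancel, and we obtain
\begin{align*}
\frac d{ds}\|v\|_s^2+2\ip v{Gv}_s+2\mathcal D_s(v)=\sum_i\sum_{J\not\ni i}w^{|J|}\,\E\bigl[2\ip{X_ia}{b'}+\Theta\bigr],
\end{align*}
where
\begin{align*}
\Theta=2\ip{a'}{X_ib+(w-1)X_ib'}+(1+w)\|X_i(b-b')\|^2.
\end{align*}
Let $B=\|X_ib\|^2+w\|X_ib'\|^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Theta&\le\|a'\|^2+\Bigl(1+\frac{(w-1)^2}w\Bigr)B+(1+w)\Bigl(1+\frac1w\Bigr)B\\
&=\|a'\|^2+\Bigl(2w+1+\frac2w\Bigr)B\le\|a'\|^2+8B.
\end{align*}
The weighted sum of the terms $\E\|a'\|^2$ is $\mathcal D_s(v)$, and that of the terms $\E B$ is $\ip g{\Sigma g}_s$. By Cauchy--Schwarz again, the weighted sum of the terms $\E\ip{X_ia}{b'}$ is at most $\sqrt{\ip v{\Sigma v}_s\mathcal D_s(g)}$.\qed
\end{proof}

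\subsection{Products in Random Order}
Fix a vector $x$. Let $e_s$ be the result of applying to $x$ the factors $I-X_i$ with $u_i\le s$, in visiting order. The process $e$ is driven by itself, and $e_1$ has the law of $M_\pi x$ for a uniform permutation $\pi$.

\begin{lemma}\label{lem:sgdlike}
For $0\le s\le1$, we have $\E\|e_s\|^2\le\exp\bigl(s\,\lambda_{\max}(9\Sigma-2G)\bigr)\|x\|^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:energy} with $v=g=e$, and bound its last term by $\ip e{\Sigma e}_s+\mathcal D_s(e)$. This gives $\frac d{ds}\|e\|_s^2\le\ip e{(9\Sigma-2G)e}_s$. Since $\|e\|_0=\|x\|$, the claim follows from Gr\"onwall's inequality.\qed
\end{proof}

The next lemma has no analogue for independent sampling. It requires no relation between $\Sigma$ and $G$.

\begin{lemma}\label{lem:free}
If $G\succeq0$ and $\sigma:=\|\Sigma\|^{1/2}\le1/120$, then
\begin{align*}
\E[M_\pi^\top M_\pi]\preceq\tfrac12\bigl(I+e^{-2G}\bigr)\preceq I.
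\end{align*}
\end{lemma}
\begin{proof}
Let $\phi_s=e^{-sG}x$ and $h_i=X_ix$, and put
\begin{align*}
p=\|x\|^2-\|\phi_1\|^2,\qquad q=\sum_i\ip{h_i}{(I+G)^{-1}h_i},\qquad E=\sqrt q+\sigma\sqrt p.
\end{align*}
We must show that $\E\|e_1\|^2\le\|x\|^2-p/2$. For $\lambda\ge0$, the inequality $e^{-2\lambda}\ge(1-\lambda)/(1+\lambda)$ gives
\begin{align}
\int_0^1e^{-2s\lambda}ds\le\frac1{1+\lambda},\qquad\int_0^1(1-s)e^{-s\lambda}ds\ge\frac1{2+\lambda}.\label{eq:scalar}
\end{align}
Also, $(1-e^{-s\lambda})^2\le1-e^{-2\lambda}$ for $0\le s\le2$. Consequently
\begin{align}
\sum_i\int_0^1\|e^{-sG}h_i\|^2ds\le q,\qquad\sum_i\|X_i\phi_s-h_i\|^2\le\sigma^2p\quad(0\le s\le2).\label{eq:basic}
\end{align}

\emph{Step 1: the first-order term.} Define
\begin{align*}
y^i_s=\mathbf 1\{u_i\le s\}\,e^{-(s-u_i)G}X_i\phi_{u_i},\qquad z_s=\sum_i(\E y^i_s-y^i_s),
\end{align*}
so that $\E y_s^i=\int_0^se^{-(s-s')G}X_i\phi_{s'}\,ds'$. The process $z$ is driven by $\phi$. It has $z^{\{i\}}=-y^i$, and $z^J=0$ for $|J|\ge2$. By~\eqref{eq:basic} and the triangle inequality, $\sum_i\E\|y_s^i\|^2\le E^2$. Since the $y^i$ are independent and $w\le3$, we obtain
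\begin{align}
\|z\|_s\le2E,\qquad\mathcal D_s(z)\le E^2.\label{eq:z}
\end{align}

We need a sharper bound at time $1$. Let
\begin{align*}
\tilde q=\sum_i\ip{h_i}{(2I+G)^{-1}h_i}\in[q/2,\,q].
\end{align*}
The variable $e^{-(1-u_i)\lambda}$ lies in $[0,1]$ and has second moment at most $1/(2\lambda)$. Its variance is therefore at most $\min\{\frac14,\frac1{2\lambda}\}\le\frac1{2+\lambda}$. Diagonalizing $G$ and using~\eqref{eq:basic}, we get
\begin{align}
(\E\|z_1\|^2)^{1/2}\le\sqrt{\tilde q}+\sigma\sqrt p.\label{eq:var}
\end{align}

\emph{Step 2: the remainder.} Let $r=e-\phi-z$. Then $r_0=0$, and~\eqref{eq:driven} shows that $r$ is driven by $g=z+r$. Lemma~\ref{lem:energy} and~\eqref{eq:z} give
\begin{align*}
&\frac d{ds}\|r\|_s^2+2\ip r{Gr}_s+\mathcal D_s(r)\\
&\qquad\le8\sigma^2(2E+\|r\|_s)^2+2\sigma\|r\|_s\bigl(E+\sqrt{\mathcal D_s(r)}\bigr)\\
&\qquad\le65\sigma^2E^2+(1+17\sigma^2)\|r\|_s^2+\mathcal D_s(r).
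\end{align*}
By Gr\"onwall's inequality, $\|r\|_s^2+2\int_0^s\ip r{Gr}_{s'}ds'\le121\sigma^2E^2$ for $s\le1$. In particular,
\begin{align}
(\E\|r_1\|^2)^{1/2}\le11\sigma E,\qquad\int_0^1\ip r{(I+G)r}_s\,ds\le(14\sigma E)^2.\label{eq:r}
\end{align}

\emph{Step 3: the mean of the remainder.} We take expectations in~\eqref{eq:driven}, treating the jumps as in Lemma~\ref{lem:energy}:
\begin{align*}
\frac d{ds}\E r_s=G\,\E[g_s-r_s]-\sum_iX_i\,\E R_ig_s=-G\,\E r_s+\sum_iX_i\,\E g_s^{\{i\}}.
\end{align*}
Since $g^{\{i\}}=r^{\{i\}}-y^i$, solving this equation gives
\begin{align}
\ip{\phi_1}{\E r_1}=\int_0^1\sum_i\ip{X_i\phi_{2-s}}{\E r_s^{\{i\}}}\,ds-\int_0^1\sum_i\ip{X_i\phi_{2-s}}{\E y_s^i}\,ds.\label{eq:mean}
\end{align}
By~\eqref{eq:basic}, we have $\sum_i\|(I+G)^{-1/2}X_i\phi_{2-s}\|^2\le E^2$. Because $w\ge1$, we also have $\sum_i\|(I+G)^{1/2}\E r_s^{\{i\}}\|^2\le\ip r{(I+G)r}_s$. So~\eqref{eq:r} bounds the first integral in~\eqref{eq:mean} by $14\sigma E^2$.

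The second integral equals
\begin{align*}
\int_0^1\!\!\int_0^s\sum_i\ip{X_i\phi_{2-s}}{e^{-(s-s')G}X_i\phi_{s'}}\,ds'\,ds.
\end{align*}
Write each of $X_i\phi_{2-s}$ and $X_i\phi_{s'}$ as $h_i$ plus an error. The term without errors is at least $\tilde q$, by~\eqref{eq:scalar}. In each of the two terms with one error, we first integrate over the variable on which the error does not depend. Cauchy--Schwarz and~\eqref{eq:basic} then bound its absolute value by $\sigma\sqrt{pq}$. The term with two errors has absolute value at most $\sigma^2p/2$. Hence
\begin{align}
\ip{\phi_1}{\E r_1}\le-\tilde q+2\sigma\sqrt{pq}+\tfrac12\sigma^2p+14\sigma E^2.\label{eq:mean2}
\end{align}

\emph{Step 4: conclusion.} Since $\E z_1=0$, the bounds~\eqref{eq:var}, \eqref{eq:r} and~\eqref{eq:mean2} give
\begin{align*}
\E\|e_1\|^2&=\|\phi_1\|^2+2\ip{\phi_1}{\E r_1}+\E\|z_1+r_1\|^2\\
&\le\|x\|^2-p-2\tilde q+4\sigma\sqrt{pq}+\sigma^2p+28\sigma E^2+\bigl(\sqrt{\tilde q}+\sigma\sqrt p+11\sigma E\bigr)^2\\
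&\le\|x\|^2-p-\tilde q+55\sigma(p+q).
\end{align*}
The last line uses $\tilde q\le q$, $2\sqrt{pq}\le p+q$, $E^2\le(1+\sigma^2)(p+q)$ and $\sigma\le1/120$. Finally, $55\sigma\le1/2$ and $\tilde q\ge q/2$, so the right side is at most $\|x\|^2-p/2$.\qed
\end{proof}

\subsection{Products in a Fixed Order}
\begin{lemma}\label{lem:ig}
Suppose that $G\succeq0$ and $\beta:=n\max_i\|X_i\|\le1/8$. For every permutation $\pi$ and every $x$,
\begin{align*}
\|M_\pi x\|^2\le\|x\|^2-\tfrac32\ip x{Gx}+\max\{0,\,5n\beta-2\}\,\ip x{\Sigma x}.
\end{align*}
\end{lemma}
\begin{proof}
Relabel so that $\pi$ is the identity. Let $\Delta_0=0$, $g_j=X_j(x-\Delta_{j-1})$ and $\Delta_j=\Delta_{j-1}+g_j$, so that $M_\pi x=x-\Delta_n$. Put $W=\sum_j\|g_j\|^2$. Step $j$ changes the squared norm by
\begin{align*}
-2\ip x{X_jx}+4\ip{\Delta_{j-1}}{g_j}+2\ip{\Delta_{j-1}}{X_j\Delta_{j-1}}+\|g_j\|^2.
\end{align*}
We sum over $j$ and use $2\sum_j\ip{\Delta_{j-1}}{g_j}=\|\Delta_n\|^2-W$ to get
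\begin{align*}
\|M_\pi x\|^2-\|x\|^2=-2\ip x{Gx}+2\|\Delta_n\|^2-W+2\sum_j\ip{\Delta_{j-1}}{X_j\Delta_{j-1}}.
\end{align*}
We have $\|\Delta_j\|^2\le nW$ for all $j$. Since $\Delta_n=Gx-\sum_jX_j\Delta_{j-1}$ and $\|G\|\le\beta$, it follows that $\|\Delta_n\|^2\le2\beta\ip x{Gx}+2\beta^2nW$. The right side above is therefore at most
\begin{align*}
-(2-4\beta)\ip x{Gx}+(4\beta^2n+2\beta n-1)W\le-\tfrac32\ip x{Gx}+\bigl(\tfrac52n\beta-1\bigr)W.
\end{align*}
The triangle inequality gives $\sqrt W\le\ip x{\Sigma x}^{1/2}+\beta\sqrt W$, so $W\le2\ip x{\Sigma x}$.\qed
\end{proof}

\subsection{One Linearized Epoch}
\begin{lemma}\label{lem:epoch}
Let $A_i$ and $A$ be as in Lemma~\ref{lem:hess}. Let $\pi_1,\dots,\pi_n$ be the indices of one epoch of SGD, RR or IG, and let $\eta$ be admissible. For $0\le j<k\le n$, put $\Phi_{k,j}=(I-\eta A_{\pi_k})\cdots(I-\eta A_{\pi_{j+1}})$.
\begin{enumerate}
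\item[(i)] For $x\in\range A$, we have $\E\|\Phi_{n,0}x\|^2\le e^{-n\mu\eta}\|x\|^2$. For RR with $\eta\le1/(121\Lm\sqrt n)$, the factor improves to $(1-\mu\eta)^{2n}$.
\item[(ii)] For all $j<k$, we have $\E\|\Phi_{k,j}\|^2\le4nd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unless stated otherwise, $X_i=\eta A_i$. Then $G=n\eta A$, and $\Sigma\preceq\eta\nu\Lm G$ by Lemma~\ref{lem:hess}. For (i) we restrict all matrices to $\range A$, where $A\succeq\mu I$.

\emph{SGD.} One step satisfies $\E(I-\eta A_i)^2=I-2\eta A+\eta^2Q\preceq I-\eta A$. Independence gives (i). It also gives $\E\|\Phi_{k,j}\|_F^2\le d$, and hence (ii).

\emph{IG.} We have $\beta\le n\eta\Lm\le1/8$, so $\|\Phi_{k,j}\|\le e^{1/8}$ and (ii) holds. If $\eta\le1/(8n^2\Lm)$, the last term in Lemma~\ref{lem:ig} is zero. If $\eta\le1/(8n\Lm\sqrt\nu)$, that term is at most $5n^2\eta^2\Lm^2\nu\ip x{Gx}\le\frac5{64}\ip x{Gx}$. In both cases $\|\Phi_{n,0}x\|^2\le(1-n\mu\eta)\|x\|^2$.

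\emph{RR.} If $\eta\le1/(9\nu\Lm)$, then $9\Sigma-2G\preceq-G$, and Lemma~\ref{lem:sgdlike} gives (i). If $\eta\le1/(121\Lm\sqrt n)$, write
\begin{align*}
I-\eta A_i=(1-\mu\eta)(I-X_i'),\qquad X_i'=\frac{\eta(A_i-\mu I)}{1-\mu\eta}.
\end{align*}
Then $\sum_iX_i'\succeq0$, and $\sum_i(A_i-\mu I)^2=n(Q-2\mu A+\mu^2I)\preceq n\Lm^2I$. Since $\mu\eta\le1/121$, we get $\|\sum_iX_i'^2\|^{1/2}\le1/120$. Lemma~\ref{lem:free}, applied to the $X_i'$, gives the factor $(1-\mu\eta)^{2n}$.

For (ii), note that in both cases $\lambda_{\max}(9\Sigma-2G)\le9/121^2$ on all of $\R^d$. Lemma~\ref{lem:sgdlike} then gives $\E\|e_s\|^2\le2\|x\|^2$ for all $x$ and $s$. Let $m=k-j$ and $s=m/n$. The number of visits by time $s$ is binomial with mode $m$, so it equals $m$ with probability at least $1/(n+1)$. Given this event, $e_s$ has the law of $\Phi_{k,j}x$. Thus $\E\|\Phi_{k,j}x\|^2\le2(n+1)\|x\|^2$. Summing over an orthonormal basis gives (ii).\qed
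\end{proof}

\section{Main Theorem Proofs}\label{app:main}
\subsection{Theorem~\ref{thm:quad} Proof}
Let $\bar x$ be the minimizer nearest to $x_0$. Since $H=0$, we have $\nabla f(x;i)=A_i(x-\bar x)$. By Lemma~\ref{lem:hess}, the error $x-\bar x$ starts in $\range A$ and stays there. Apply Lemma~\ref{lem:epoch}(i) to each epoch, conditionally on the earlier ones.\qed

\subsection{Theorem~\ref{thm:pl} Proof}
Let $D_0=\dist(x_0)$ and $D_t=\dist(x_n^t)$. Put
\begin{align*}
\theta=e^{-\gamma/4}-e^{-\gamma/2},\qquad K_t=4t\sqrt{n^3d/\delta}.
\end{align*}
In epoch $t$, choose measurably a minimizer $\bar x$ nearest to $x_0^t$. Form the products $\Phi_{k,j}$ from the Hessians at $\bar x$, and set $\Phi_{k,k}=I$. Let $\mathcal G_t$ be the event that all these products have norm at most $K_t$. By Lemma~\ref{lem:epoch}(ii), Markov's inequality and a union bound,
\begin{align}
\sum_{t\ge1}\mathbb P(\mathcal G_t^c)\le\sum_{t\ge1}\frac{4n^3d}{K_t^2}\le\frac\delta2.\label{eq:good}
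\end{align}

The errors $v_j=x_j^t-\bar x$ satisfy
\begin{align*}
v_k=\Phi_{k,0}v_0+\sum_{j<k}\Phi_{k,j+1}\xi_j,\qquad\|\xi_j\|\le\tfrac12\eta H\|v_j\|^2.
\end{align*}
Suppose that $\mathcal G_t$ holds and that
\begin{align}
2n\eta HK_t^3D_{t-1}\le\theta.\label{eq:small}
\end{align}
If $\|v_j\|\le2K_tD_{t-1}$ for all $j<k$, then $\|v_k-\Phi_{k,0}v_0\|\le\theta D_{t-1}$, and hence $\|v_k\|\le2K_tD_{t-1}$. By induction this holds up to $k=n$, so $D_t\le\|\Phi_{n,0}v_0\|+\theta D_{t-1}$.

We have $v_0\in\range A$ by Lemma~\ref{lem:hess}(iii). So whenever~\eqref{eq:small} holds, Lemma~\ref{lem:epoch}(i) and Minkowski's inequality give
\begin{align}
\E\bigl[D_t^2\mathbf 1_{\mathcal G_t}\,\big|\,\text{earlier epochs}\bigr]\le(e^{-\gamma/2}+\theta)^2D_{t-1}^2=e^{-\gamma/2}D_{t-1}^2.\label{eq:super}
\end{align}

Let $Z_t=e^{\gamma t/2}D_t^2\,\mathbf 1_{\mathcal G_1\cap\dots\cap\mathcal G_t}$, and let $\tau$ be the first $t$ with $Z_t>2D_0^2/\delta$. If $t\le\tau$ and $\mathcal G_1,\dots,\mathcal G_{t-1}$ hold, then $D_{t-1}\le\sqrt{2/\delta}\,e^{-\gamma(t-1)/4}D_0$. Since $te^{-\gamma(t-1)/12}\le1+5/\gamma$, the hypothesis~\eqref{eq:radius} then implies~\eqref{eq:small}. By~\eqref{eq:super}, $Z_{t\wedge\tau}$ is a non-negative supermartingale. The maximal inequality gives $\mathbb P(\tau<\infty)\le\delta/2$. Together with~\eqref{eq:good}, this proves the theorem.\qed

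\subsection{Theorem~\ref{thm:lower} Proof}
Both problems have the form $f(x;i)=\frac12\ip x{A_ix}$, with
\begin{align*}
A_i=\diag\Bigl(\frac1\kappa,\ 1,\ \frac1\nu I+\frac1{40}\Gamma_i\Bigr),
\end{align*}
where the $\Gamma_i$ are symmetric, $\|\Gamma_i\|\le1$ and $\sum_i\Gamma_i=0$. Then $L=\Lm=1$ and $A=\diag(\kappa^{-1},1,\nu^{-1}I)$. Moreover $Q\preceq\diag(\kappa^{-2},1,I)$, so $Q\preceq\nu^2A^2$ and $Q\preceq\nu A$. These are the stated growth conditions. We start at $x_0=(1,1,y^0)$, and write $y^k$ for the third block after $k$ steps.

If $\eta\ge2$, the second coordinate never decreases in absolute value, so we may assume $\eta<2$. We use $(1-\lambda)^2\ge e^{-3\lambda}$ for $0\le\lambda\le1/2$. The first coordinate then shows that $\|x\|^2\le\epsilon$ requires
\begin{align}
k\ge\frac\kappa{3\eta}\log\frac1\epsilon\label{eq:slow}
\end{align}
steps. A step on sample $i$ multiplies the third block by $a(I-b\Gamma_i)$, where
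\begin{align}
a=1-\frac\eta\nu,\qquad b=\frac\eta{40a}\in\Bigl[\frac\eta{40},\frac1{10}\Bigr],\qquad a^2\ge e^{-120b/\nu}.\label{eq:ab}
\end{align}
In each part we show that the third block does not reach $\epsilon$ when $b$ is at least some threshold $b_0$. If instead $b<b_0$, then $\eta<40b_0$, and~\eqref{eq:slow} gives the claim.

\paragraph{The first problem:} let
\begin{align*}
C_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-j)},\qquad y^0=\begin{pmatrix}1\\0\end{pmatrix}^{\otimes n}.
\end{align*}
The $C_j$ are symmetric, anticommute, and square to the identity. So $\Gamma(\zeta)=\sum_j\zeta_jC_j$ satisfies
\begin{align}
\Gamma(\zeta)\Gamma(\zeta')+\Gamma(\zeta')\Gamma(\zeta)=2\ip\zeta{\zeta'}I.\label{eq:cliff}
\end{align}
Let $\omega_1,\dots,\omega_n\in\R^n$ be unit vectors with $\ip{\omega_i}{\omega_j}=-1/(n-1)$ for $i\ne j$. They satisfy $\sum_i\omega_i=0$ and $\sum_i\omega_i\omega_i^\top\preceq\frac n{n-1}I$. We take $\Gamma_i=\Gamma(\omega_i)$.

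For the rescaled iterate $y=a^{-k}y^k$, define $N=\|y\|^2$ and $U\in\R^n$ by $U_j=-\ip y{C_jy}$. Initially $N=1$ and $U=0$. We always have $\|U\|\le N$, because $\|\Gamma(\zeta)\|=\|\zeta\|$. By~\eqref{eq:cliff}, $\Gamma_i\Gamma(\zeta)\Gamma_i=2\ip\zeta{\omega_i}\Gamma_i-\Gamma(\zeta)$. A step on sample $i$ therefore gives
\begin{align}
N_+&=(1+b^2)N+2b\ip U{\omega_i},\label{eq:N}\\
U_+&=(1-b^2)U+2b\bigl(N+b\ip U{\omega_i}\bigr)\omega_i.\label{eq:U}
\end{align}

\paragraph{Part (a):} let $b\ge b_0=\max\{\sqrt{8/(n-1)},\,360/\nu\}$. We claim that, along any sequence of indices, $U=\sum_jc_j\omega_j$ for some $c_j\ge0$ with $\sum_jc_j\le2N/b$. This holds initially. If it holds before a step, then $\ip U{\omega_i}\ge-2N/(b(n-1))$, and~\eqref{eq:N} gives
\begin{align*}
N_+\ge\Bigl(1+b^2-\frac4{n-1}\Bigr)N\ge\Bigl(1+\frac{b^2}2\Bigr)N.
\end{align*}
By~\eqref{eq:U}, the new coefficients are non-negative, and their sum is at most
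\begin{align*}
(1-b^2)\frac{2N}b+2b(1+b)N=\frac{2N}b(1+b^3)\le\frac{2N_+}b.
\end{align*}
This proves the claim. Hence every step multiplies $\|y^k\|^2$ by at least $a^2(1+b^2/2)\ge\exp(b^2/3-120b/\nu)\ge1$.

\paragraph{Part (b):} let $b\ge b_0=360/\nu$. Write~\eqref{eq:N} as
\begin{align*}
N_+=(1+b^2)(1+\chi_i)N,\qquad\chi_i=\frac{2b\ip U{\omega_i}}{(1+b^2)N}.
\end{align*}
For a uniform index $i$, we have $|\chi_i|\le1/5$, $\E\chi_i=0$ and $\E\chi_i^2\le4b^2/(n-1)$. Since $(1+\chi)^{-1}\le1-\chi+2\chi^2$ for $|\chi|\le1/2$,
\begin{align*}
\E\Bigl[\frac N{N_+}\Bigr]\le\frac{1+8b^2/(n-1)}{1+b^2}\le\frac{1+b^2/2}{1+b^2}\le e^{-b^2/3}\le a^2.
\end{align*}
So $\|y^k\|^{-2}$ is a non-negative supermartingale that starts at $1$. The probability that it ever reaches $1/\epsilon$ is at most $\epsilon$.

\paragraph{Part (c):} let $m=\lfloor n/6\rfloor$, so that $n\le7m$. The three reflections
\begin{align*}
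F_l=\begin{pmatrix}\cos(2\pi l/3)&\sin(2\pi l/3)\\\sin(2\pi l/3)&-\cos(2\pi l/3)\end{pmatrix},\qquad l=1,2,3,
\end{align*}
sum to zero. Let $\Gamma_1,\dots,\Gamma_{6m}$ consist of $m$ copies of each of $F_1,F_2,F_3,F_3,F_2,F_1$, in this order, and let the remaining $\Gamma_i$ be zero. The third block consists of two copies of $\R^2$, started at the two standard basis vectors. Then $\|y^{nT}\|^2=\|M^T\|_F^2$, where $M$ is the $2\times2$ matrix of one epoch and $M^T$ is its $T$th power.

With $s=m\operatorname{artanh}b\ge mb$, we have $(I-bF_l)^m=(1-b^2)^{m/2}e^{-sF_l}$. Thus
\begin{align*}
M=a^n(1-b^2)^{3m}P^\top P,\qquad P=e^{-sF_3}e^{-sF_2}e^{-sF_1}.
\end{align*}
Expand $P$ using $e^{-sF_l}=I\cosh s-F_l\sinh s$. The terms with one reflection cancel. The terms with zero or two reflections add up to $\lambda$ times a rotation, for some $\lambda\ge0$. The remaining term is $\sinh^3s$ times a reflection. Such a matrix has determinant $\lambda^2-\sinh^6s$ and norm $\lambda+\sinh^3s$. Since $\det P=1$, we get $\|P\|\ge1+\sinh^3s$.

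We have $2\log(1+\sinh^3s)\ge\min\{s^3,s\}$. For $s\le1$ this follows from $\sinh s\ge s$, and for $s\ge1$ the left side has derivative at least $3$. Combining this with~\eqref{eq:ab} gives
\begin{align*}
\log\|M\|\ge mb\Bigl(\min\{m^2b^2,1\}-4b-\frac{420}\nu\Bigr).
\end{align*}
Since $b\le1/10$ and $\nu\ge840$, the right side is non-negative whenever
\begin{align*}
b\ge b_0=\max\Bigl\{\frac8{m^2},\ \frac1m\sqrt{\frac{840}\nu}\Bigr\}.
\end{align*}
As $M$ is symmetric, we then have $\|y^{nT}\|\ge1$ for all $T$.\qed

\begin{remark}
The individual losses above are not bounded below, which is a standing assumption in~\cite{fan}. For a given $\epsilon$ this is easy to repair. Multiply $\ip y{\Gamma_iy}$ by a smooth function of $\log\|y\|$ that equals one on a large ball and then decreases slowly to zero. For $\eta<2$ each step multiplies the norm by at most $3$, so the ball can be chosen to contain all iterates up to the stated number of steps. The cutoff leaves $f$ unchanged. If it is slow enough, it at most doubles the bounds on the gradient and Hessian of this term, so $\Lm$, $\rho$ and $\alpha$ keep their values.
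\end{remark}

\section{A Neighbourhood Is Needed in Theorem~\ref{thm:pl}}\label{app:local}
\begin{proposition}
For every $0<\mu\le1/144$, there is a one-dimensional problem with $n=2$ that satisfies Assumptions~\ref{as:smooth} and~\ref{as:pl} with $\Lm=1$, satisfies Interp, and has the following property. From $x_0=1$, RR does not converge to the minimizer for any $\eta\in[144\mu,1]$.
\end{proposition}
\begin{proof}
Choose a smooth $h$ with bounded third derivative such that $h'(0)=0$, $|h''|\le1/2$, and $h'(x)=(x-1)/4$ on $[1/2,3/2]$. Let the two losses be $\frac\mu2x^2\pm h(x)$, so the minimizer is $0$.

Put $y=x-1$. While $|y|\le1/2$, a step maps $y$ to $(1-\mu\eta\mp\eta/4)y-\mu\eta$. Suppose that $|y|\le1/4$ at the start of an epoch. Then $|y|\le1/2$ after the first step. After the second step, in either order,
\begin{align*}
|y|\le\frac14\Bigl(1-\frac{\eta^2}{16}\Bigr)+\frac94\mu\eta\le\frac14.
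\end{align*}
Hence $x_n^T\ge3/4$ for all $T$.\qed
\end{proof}
For small $\mu$, the interval $[144\mu,1]$ contains $\eta_{\rm RR}$. So some condition on $H\dist(x_0)$ is necessary in Theorem~\ref{thm:pl}.

\end{document}
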